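# Turning Arcs Without Spikes: Uniform Convergence and Bounded Waves on the $d$-Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** The turning arcs algorithm approximates an isotropic Gaussian random field on $\mathbb S^d$ by a sum of Gegenbauer waves. We ask whether the simulated maps converge in law for the uniform norm, as the study of their extremes requires, and we give a necessary and sufficient condition. The condition fails for standard models. With the published settings for the Chentsov covariance, the simulated maximum has a limit law with a Pareto tail on $\mathbb S^2$ and diverges in higher dimensions. We then remove the defect. Every covariance that remains valid on $\mathbb S^{d+1}$ is reproduced exactly on $\mathbb S^d$ by explicit waves bounded by a constant that depends only on $d$. Their normalized sums converge uniformly whenever the target field is continuous, and they satisfy a Berry–Esseen bound in every dimension. Finally, we find the sharp growth condition on the Schoenberg sequence that guarantees bounded waves, and we characterize the covariances of bounded wave packets on $\mathbb S^2$ and $\mathbb S^3$.

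**Keywords:** Turning arcs · Schoenberg sequence · Functional central limit theorem · Extreme values · Wave packets

## 1 Introduction

Simulations of random fields on the sphere are often used to estimate the law of a global maximum or the probability that a threshold is exceeded somewhere. The convergence of finite-dimensional distributions does not justify such estimates. What is needed is convergence in law in the space of continuous functions.

The turning arcs algorithm of Alegría, Emery and Lantuéjoul (2020) adds up independent Gegenbauer waves with random poles and degrees. In its Euclidean ancestor, the spectral method, the waves are cosines, and uniform convergence on compact sets holds whenever the Gaussian target is continuous (Fernique, 1978; Marcus and Pisier, 1981). Unlike a cosine, a Gegenbauer wave of degree $n$ and unit variance has a peak of order $n^{(d-1)/2}$ at its pole. Do these peaks survive the averaging? If so, can they be removed without altering the covariance or the one-dimensional structure of the waves?

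These questions do not seem to have been considered. Alegría et al. (2020) control the marginal distribution through the Berry–Esseen inequality, leaving aside slowly decaying spectra for $d\ge4$. Bourguin et al. (2024) obtain central limit theorems in $L^2$ and in Sobolev spaces for waves of a single degree on $\mathbb S^2$. Han et al. (2022) use Gegenbauer waves to approximate kernel matrices. Waves that mix several degrees underlie the convolution roots of Ziegel (2014), which exist for every covariance but are only guaranteed to be square integrable. Greco and Marinucci (2026) use such mixtures to prescribe higher-order spectra.

Our results are the following.

1. The algorithm converges uniformly if and only if the target is continuous and the height of a wave has a tail $o(t^{-2})$. In the borderline case, a Poisson process of spikes persists, and we identify the limit law of the maximum modulus.
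2. The peaks can be cancelled by combining a bounded number of neighboring degrees. This is possible, with exact covariance, for every scalar or matrix-valued model that is valid in one more dimension.
3. Some covariances admit no bounded wave at all. We locate the boundary by a sharp exponent in every dimension and, for wave packets with $d=2,3$, by an exact criterion.

Section 2 fixes the notation. Section 3 treats uniform convergence and Section 4 bounded waves. Examples, practical remarks and conclusions occupy Sections 5 to 7. The proofs are in the Appendices.

## 2 Background

### 2.1 Isotropic Covariances

Throughout, $d\ge2$, $\lambda=(d-1)/2$ and $m=\lfloor d/2\rfloor$, so that $m\ge\lambda$. The uniform probability measure on $\mathbb S^d$ is $U$, and $\|\cdot\|_2$ is the norm of $L^2(U)$. The letter $C$ denotes constants that may change from line to line.

Let $G_n^\lambda$ be the Gegenbauer polynomials, and put
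$$g_n=g_n^\lambda=\frac{G_n^\lambda}{G_n^\lambda(1)},\qquad N_n=\frac{n+\lambda}{\lambda}\,G_n^\lambda(1)\asymp(n+1)^{d-1}.$$
The integer $N_n$ is the dimension of the space of spherical harmonics of degree $n$. We use the classical relations
$$\int g_n(\omega^\top x)\,g_k(\omega^\top y)\,U(d\omega)=\frac{\delta_{nk}}{N_n}\,g_n(x^\top y),\tag{2.1}$$
$$|g_n|\le1,\qquad |g_n^\lambda(\cos\vartheta)|\le C_\lambda\{1+(n+1)\sin\vartheta\}^{-\lambda}.\tag{2.2}$$
The bounds (2.2) hold for every $\lambda>0$ (Szegő, 1975, Section 7.33).

By Schoenberg's theorem, a continuous isotropic covariance with $K(0)=1$ has the form
$$K(\vartheta)=\sum_{n\ge0}p_n\,g_n(\cos\vartheta),\qquad p_n\ge0,\qquad \sum_np_n=1.$$
In the notation of Alegría et al. (2020), $p_n=b_{n,d}G_n^\lambda(1)$. The relevant sequence for our purposes is
$$e_n=N_n\,p_n\asymp(n+1)^{2d-3}\,b_{n,d}.$$
The *target* is the centered Gaussian field $X$ with covariance $K$. We call it continuous if it has a continuous version.

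### 2.2 Waves and Wave Packets

A *wave* is a random field $Z(x)=F(\omega^\top x)$. Its pole $\omega$ has law $U$. Its profile $F$ is an independent random continuous function on $[-1,1]$, with the same law as $-F$. Expand $F=\sum_n\xi_ng_n$. By (2.1), the wave has covariance $K$ if and only if
$$\mathbb E\,\xi_n^2=e_n\quad\text{for all }n.\tag{2.3}$$
The correlations between the $\xi_n$ are therefore free.

A wave is *bounded* if $\|Z\|_\infty$ is at most a nonrandom constant. It is a *packet* if there is a constant $W$, its width, such that $\xi_n\xi_k=0$ whenever $|n-k|>W$. The original algorithm uses a single degree:
$$Z(x)=\varepsilon\,H\,g_\kappa(\omega^\top x),\qquad H=\sqrt{e_\kappa/a_\kappa}.\tag{2.4}$$
Here $\varepsilon,\kappa,\omega$ are independent, $\varepsilon$ is centered with unit variance, and $a_n=\mathbb P(\kappa=n)$ is positive whenever $p_n$ is.

The simulated field is $\widetilde Z_L=L^{-1/2}(Z_1+\dots+Z_L)$, where the $Z_\ell$ are independent copies of $Z$. We say that it *converges uniformly* if it converges in law in $(C(\mathbb S^d),\|\cdot\|_\infty)$. The limit is then necessarily $X$.

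## 3 Uniform Convergence of the Turning Arcs

### 3.1 A Necessary and Sufficient Condition

**Proposition 1.** *Let $Z$ be a wave packet with covariance $K$. Then $\widetilde Z_L$ converges uniformly if and only if the target is continuous and*
$$\lim_{t\to\infty}t^2\,\mathbb P(\|Z\|_\infty>t)=0.\tag{3.1}$$

The existence of the Gaussian limit and condition (3.1) are necessary for the central limit theorem in any Banach space. They are sufficient in $L^p$ for $2<p<\infty$ (Pisier and Zinn, 1978), but not for general random continuous functions. The proof in Appendix A borrows its truncation levels from the bracketing method (Andersen et al., 1988). Its geometric input is that all normalized packets of a given width share one square-integrable envelope.

**Corollary 1.** *The laws of $\varepsilon$ and $\kappa$ in (2.4) can be chosen so that the algorithm converges uniformly if and only if the target is continuous and $e_n\to0$, that is, $b_{n,d}=o(n^{3-2d})$.*

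### 3.2 Persistence of the Spikes

Let $-\varrho$ be the minimum of $\Gamma(d/2)(2/z)^{d/2-1}J_{d/2-1}(z)$ over $z>0$, where $J$ is the Bessel function. Consider a continuous function $\phi$ and a set $\Pi$ of triples $(h,\sigma,\omega)\in\mathbb R\times\{\pm1\}\times\mathbb S^d$, representing heights, parities and poles. Define
$$\Phi(\phi,\Pi)=\|\phi\|_\infty\vee\sup_{(h,\sigma,\omega)\in\Pi}\ \max_{-\varrho\le u\le1}\big(|\phi(\omega)+hu|\vee|\phi(-\omega)+\sigma hu|\big).$$

**Proposition 2.** *Let $Z$ be given by (2.4), with $\varepsilon$ a random sign.*

1. *Suppose that the target is continuous and that*
$$t^2\,\mathbb P\{H>t,\ (-1)^\kappa=\sigma\}\to\gamma_\sigma,\qquad \sigma=\pm1,$$
*with $0<\gamma=\gamma_1+\gamma_{-1}<\infty$. Let $\Pi$ be a Poisson process with intensity $\gamma_\sigma|h|^{-3}\,dh\,U(d\omega)$, independent of $X$. Then $\|\widetilde Z_L\|_\infty$ converges in law to $M=\Phi(X,\Pi)$, and*
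$$\mathbb P(M>u)\sim\gamma\,u^{-2},\qquad u\to\infty.$$
2. *If $L\,\mathbb P(H>u_L\sqrt L)\to\infty$ for a positive sequence $u_L$, then $\mathbb P(\|\widetilde Z_L\|_\infty>u_L)\to1$.*

The proof is in Appendix B. Since $\|X\|_\infty$ has a Gaussian tail, the limit in case 1 greatly overstates the probability of high exceedances.

## 4 Bounded Waves

### 4.1 Scalar-Valued Case

Polynomials of neighboring degrees and equal parity have almost the same shape near the poles, so differences between them cancel the peaks. The lower degrees used for this cancellation receive extra variance, which must be compensated exactly.

A *filter* is a polynomial $c(z)=\sum_{j=0}^wc_jz^j$ that is divisible by $(1-z)^m$ and has $c_0=1$. Suppose that, for some $n_0$,
$$\sum_{j=1}^wc_j^2<1,\qquad\sum_{j=1}^wc_j^2\,e_{n+2j}\le e_n\quad(n\ge n_0).\tag{4.1}$$
Put $n_*=n_0+2w$, and define the profiles
$$F_n=g_n\quad(n<n_*),\qquad F_n=\sum_{j=0}^wc_j\,g_{n-2j}\quad(n\ge n_*).$$
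Define an operator $\mathcal B$ on sequences, and the compensated sequence $y$, by
$$(\mathcal Bx)_n=\sum_{j=1}^wc_j^2\,x_{n+2j}\,\mathbf 1\{n+2j\ge n_*\},\qquad y=\sum_{r\ge0}(-\mathcal B)^re.\tag{4.2}$$

**Proposition 3.** *Under (4.1), the series in (4.2) converges termwise and $0\le y_n\le e_n$. Let $q=\sum_ny_n/N_n$. Let $\varepsilon$ be a random sign and $\mathbb P(\kappa=n)=y_n/(qN_n)$, with $\varepsilon,\kappa,\omega$ independent. Then*
$$Z(x)=\varepsilon\sqrt{qN_\kappa}\;F_\kappa(\omega^\top x)\tag{4.3}$$
*is a packet with covariance $K$. It is bounded by a constant that depends only on $d$, the filter and $n_0$.*

Our main result is that one filter serves all the covariances that are valid in the next dimension.

**Proposition 4.** *For every $d\ge2$, there are a filter and an integer $n_0$ such that (4.1) holds for every $K$ that is also a covariance on $\mathbb S^{d+1}$. Every such $K$ is thus the covariance on $\mathbb S^d$ of a packet with $\|Z\|_\infty\le C_d$. For this packet, $\widetilde Z_L$ converges uniformly whenever the target is continuous, and*
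$$\sup_{z\in\mathbb R}\big|\mathbb P\{\widetilde Z_L(x)\le z\}-\mathbb P\{X(x)\le z\}\big|\le C_d\,L^{-1/2}.\tag{4.4}$$

No rate of decay of the Schoenberg sequence is assumed. Both propositions are proved in Appendix C.

### 4.2 Extension to Vector-Valued Random Fields

Let $\mathbf K(\vartheta)=\sum_n\mathbf P_ng_n(\cos\vartheta)$, with positive semi-definite matrices $\mathbf P_n$ and $\operatorname{tr}\mathbf K(0)=1$. Replace $e_n$ by $\mathbf E_n=N_n\mathbf P_n$ and read (4.1) in the semi-definite order. Formula (4.2) then defines matrices $\mathbf Y_n$.

Apply (4.3) with $y_n=\operatorname{tr}\mathbf Y_n$. Multiply the result by a vector $\mathbf u$ drawn from an orthonormal eigenbasis of $\mathbf Y_\kappa$, with probabilities proportional to the eigenvalues. Appendix C shows that this wave has covariance $\mathbf K$.

If $\mathbf K$ is valid on $\mathbb S^{d+1}$, the filter of Proposition 4 applies. The Euclidean norm of the wave is then at most $C_d$, whatever the number of components. Uniform convergence to a continuous target follows from Proposition 1, applied to each component.

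### 4.3 Which Covariances Admit Bounded Waves?

For $\alpha\ge0$, call $K$ *$\alpha$-regular* if there is a constant $A$ such that, for each $j\ge1$,
$$p_{n+2j}\le A\,j^\alpha\,p_n\quad\text{for all sufficiently large }n.$$
Since $N_{n+2j}/N_n\to1$, one may equivalently use $e_n$ in place of $p_n$. Appendix C shows that covariances valid on $\mathbb S^{d+1}$ are $\frac12$-regular, and that Proposition 3 applies whenever $\alpha<1$. A duality argument reaches the optimal exponent.

**Proposition 5.** *Let $d\ge2$.*

1. *Every $2$-regular covariance is the covariance of a bounded packet.*
2. *For every $\alpha>2$, there is an $\alpha$-regular covariance with a continuous target such that every wave with this covariance, packet or not, has $\mathbb E\|Z\|_\infty^2=\infty$.*

The obstruction is a degree whose peak exceeds the combined peaks of its neighbors. For packets in dimensions 2 and 3, there is no other.

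**Proposition 6.** *Let $d\in\{2,3\}$, and set $e_n=0$ for $n<0$. Then $K$ is the covariance of a bounded packet if and only if, for some integer $w\ge0$,*
$$\sum_{n\ge0}\Big(\sqrt{e_n}-\sum_{0<|j|\le w}\sqrt{e_{n+2j}}\Big)_+^2<\infty.\tag{4.5}$$
*The condition is necessary in every dimension.*

The proofs are in Appendix D.

## 5 Examples

### 5.1 Example 1: Chentsov Covariance with Gegenbauer Waves

Let $K(\vartheta)=1-2\vartheta/\pi$, whose target is continuous. The closed form of $b_{n,d}$ found by Alegría et al. (2020) gives
$$e_{2k}=0,\qquad e_{2k+1}\asymp k^{d-3},\qquad e_{2k+1}\sim\frac4{\pi k}\ \text{ if }d=2.$$
Their fourth example takes a random sign for $\varepsilon$ and an odd $\kappa$ with $a_{2k+1}\sim Ak^{-\theta}$, where $\theta=2$. The simulated field is odd, so its maximum equals $\|\widetilde Z_L\|_\infty$.

*Case $d\ge3$.* By Corollary 1, no choice of $\varepsilon$ and $\kappa$ gives uniform convergence. For $\theta=2$, one has $\mathbb P(H>t)\asymp t^{-2/(d-1)}$. By Proposition 2, the simulated maximum exceeds any sequence $u_L=o(L^{(d-2)/2})$ with probability tending to one.

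*Case $d=2$.* For any $\theta>1$, one has $H^2\sim4k^{\theta-1}/(\pi A)$ when $\kappa=2k+1$. Hence
$$t^2\,\mathbb P(H>t)\to\frac4{\pi(\theta-1)}.$$
For $\theta=2$, the limiting maximum therefore satisfies $\mathbb P(M>u)\sim4/(\pi u^2)$.

On $\mathbb S^2$, Corollary 1 provides another law of $\kappa$ that gives uniform convergence. However, no law gives both uniform convergence and a finite Berry–Esseen bound. Indeed, Jensen's inequality yields $\mathbb E|Z(x)|^3\ge p_n^{3/2}a_n^{-1/2}$. A finite third moment thus forces $e_n/a_n\le Cn^5$ for odd $n$, so that, for large $t$,
$$\mathbb E[H^2;H\le t]=\sum_{n:\,e_n\le t^2a_n}e_n\ge C^{-1}\log t.$$
Condition (3.1) would make the left side $o(\log t)$.

The exponential covariance also has $e_n\asymp n^{d-3}$. The impossibility for $d\ge3$ and the incompatibility for $d=2$ hold for it as well.

### 5.2 Example 2: The Same Models with Packets

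Both models are valid on all spheres, so Proposition 4 gives uniform convergence and (4.4) in every dimension. The Chentsov model also has the classical hemisphere representation, but its profile is discontinuous and specific to that model.

For $d=2,3$, a short filter suffices:
$$F_n=g_n-\tfrac12\,(g_{n-2}+g_{n-4}).\tag{5.1}$$
Condition (4.1) becomes $e_{n+2}+e_{n+4}\le4e_n$, which holds for large $n$ in both models. For the Chentsov covariance one can take $n_0=0$, because
$$\sqrt{\frac{e_{2k+1}}{e_{2k-1}}}=\frac{(4k+3)(2k-1)}{(4k-1)(2k+2)}<1\quad(d=2),\qquad \sqrt{\frac{e_{2k+1}}{e_{2k-1}}}=\frac{(k+1)^2(2k-1)}{k^2(2k+3)}<1\quad(d=3).$$

On $\mathbb S^3$, $\sqrt{N_n}=n+1$ and $(n+1)g_n(\cos\vartheta)-(n-1)g_{n-2}(\cos\vartheta)=2\cos n\vartheta$. It follows that $(n+1)|g_n-g_{n-2j}|\le4j$. The Chentsov packet on $\mathbb S^3$ therefore satisfies $|Z|\le6$.

### 5.3 Example 3: Spectral-Matérn Covariance on $\mathbb S^2$

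Here $p_n\propto(n^2+\tau^2)^{-\nu-1/2}$ with $\tau,\nu>0$, so $e_n\asymp n^{-2\nu}$. Take a random sign for $\varepsilon$ and $a_n\asymp n^{-\theta}$. If $\theta\le2\nu$, then $H$ is bounded. Otherwise, $t^2\,\mathbb P(H>t)\asymp n^{1-2\nu}$ for $t^2\asymp n^{\theta-2\nu}$.

Whatever $\theta>1$, the original algorithm thus converges uniformly if and only if $\nu>1/2$. Its maximum modulus diverges for $\nu<1/2$. The packets (5.1) give uniform convergence for every $\nu>0$.

## 6 Practical Aspects

**Cost.** The three-term recurrence that evaluates $g_\kappa$ also produces all the lower degrees. Evaluating (4.3) therefore takes only $O(w)$ more operations per location than evaluating a Gegenbauer wave of the same degree. The weights (4.2) do not depend on the locations, and their series converges geometrically.

**Resolution.** A spike of degree $\kappa$ has angular width of order $1/\kappa$. In Example 1 with $d=\theta=2$, this is of order $1/L$. A fixed grid eventually misses the spikes, in agreement with finite-dimensional convergence. They matter for the field on the whole sphere and for grids that resolve the simulated degrees.

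**Dimension.** The constant $C_d$ furnished by our proof grows quickly with $d$, and we have not optimized it. No practical gain is claimed in very high dimensions.

## 7 Conclusions

The turning arcs algorithm can have the exact covariance and the correct finite-dimensional limits while producing the wrong extremes. The height of its waves determines when this happens. For every covariance valid in one more dimension, a fixed filter on the degrees restores the two properties of the Euclidean spectral method: the waves are bounded, and continuity of the target suffices for uniform convergence.

We have not obtained an exact criterion like (4.5) for $d\ge4$, nor one for waves of unlimited width.

## Appendices

### A Proofs of Proposition 1 and Corollary 1

Let $Z$ be a packet of width $W$. Since $\|Z\|_2^2=\sum_n\xi_n^2/N_n$, the Cauchy–Schwarz inequality and (2.2) give
$$|Z(x)|\le C\,\|Z\|_2\,\sin^{-\lambda}\vartheta(\omega,x),\tag{A.1}$$
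where $\vartheta(\omega,x)$ is the geodesic distance. The function $\sin^{-\lambda}\vartheta(\omega,\cdot)$ belongs to $L^2(U)$, because the density of $\vartheta$ is proportional to $\sin^{2\lambda}\vartheta$.

Put $f_\ell=Z_\ell/\sqrt L$, and let $\kappa_\ell$ be the lowest degree present in $Z_\ell$ (zero if $Z_\ell=0$). For $i\geq0$, set
$$D_i=2^{2^i},\qquad t_i^2=\sum_{n\ge D_i}p_n,\qquad\tau_i=t_i+2^{-i}.$$

**Lemma A.1.** *If the target is continuous, then $\sum_i2^{i/2}\tau_i<\infty$.*

*Proof.* The restriction of $X$ to a great circle is stationary and continuous. By the Dudley–Fernique theorem (Ledoux and Talagrand, 1991, Chapter 13), the covering numbers of the circle for the canonical metric satisfy $\int_0^\infty\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon<\infty$.

By (2.2), there is $A$ such that $g_n(\cos\vartheta)\le1/2$ for $A/n\le\vartheta\le\pi/2$. Points spaced $A/D_i$ apart on a quarter circle are therefore at mutual canonical distances at least $t_i$. Hence $\log\mathcal N(\epsilon)\ge2^i/C$ for $\epsilon<t_i/2$ and $i\ge i_0$, say. It follows that
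$$\sum_{i\ge i_0}2^{i/2}\,\frac{t_i}2=\int_0^\infty\sum_{i\ge i_0:\ t_i>2\epsilon}2^{i/2}\,d\epsilon\le C\int_0^\infty\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon.\qquad\square$$

**Lemma A.2.** *Suppose that $\Lambda=\sup_tt^2\,\mathbb P(\|Z\|_\infty>t)<\infty$. For all integers $I,r_0\ge0$ and $L\ge1$, with $\eta=2^{-r_0}$,*
$$\mathbb E\Big\|\sum_{\ell\le L}f_\ell\,\mathbf 1\{\kappa_\ell\ge D_I,\ \|f_\ell\|_\infty\le\eta\}\Big\|_\infty\le C\sum_{i\ge I}2^{i/2}\tau_i+C\eta\log\frac2\eta,$$
*where $C$ depends only on $d$, $W$ and $\Lambda$.*

*Proof.* Let $J_i$ be the set of indices $\ell$ with $D_i\le\kappa_\ell<D_{i+1}$ and $\|f_\ell\|_\infty\le\eta$. Put $S_i=\sum_{\ell\in J_i}f_\ell$ and $T_i=2^{-i/2}\tau_i\le2$. Membership in $J_i$ depends neither on the pole nor on the sign of the profile. Thus, for every $x$,
$$\mathbb E\|S_i\|_2^2=\mathbb E\sum_{\ell\in J_i}\|f_\ell\|_2^2=\mathbb E\sum_{\ell\in J_i}f_\ell(x)^2\le\tau_i^2.\tag{A.2}$$

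*Step 1: small values.* The waves in $J_i$ are polynomials of degree at most $D=D_{i+1}+W$. Such a polynomial $f$ is $D\|f\|_\infty$-Lipschitz, by Bernstein's inequality on great circles. It also satisfies $\|f\|_\infty\le CD^{d/2}\|f\|_2$.

Choose a net $\mathcal N_i$ of the sphere with mesh $T_iD^{-d-1}$ and $\log|\mathcal N_i|\le C2^i$. Moving $x$ to its nearest point in the net changes $S_i$ by at most $CT_i\|S_i\|_2$, and each $f_\ell$ with $\ell\in J_i$ by at most $T_i$. Consequently,
$$|S_i(x)|\le CT_i\|S_i\|_2+\max_{x'\in\mathcal N_i}\Big|\sum_{\ell\in J_i}f_\ell(x')\mathbf 1\{|f_\ell(x')|\le2T_i\}\Big|+2\sum_{\ell\in J_i}|f_\ell(x)|\,\mathbf 1\{|f_\ell(x)|>T_i\}.$$

The first term has expectation at most $C\tau_i$. The second involves sums of independent symmetric variables bounded by $2T_i$, with total variance at most $\tau_i^2$. By Bernstein's exponential inequality and a union bound, its expectation is at most
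$$C(2^{i/2}\tau_i+2^iT_i)=2C\,2^{i/2}\tau_i.$$
It remains to bound $\mathbb E\sup_xR(x)$, where
$$R(x)=\sum_{i\ge I}\sum_{\ell\in J_i}|f_\ell(x)|\,\mathbf 1\{|f_\ell(x)|>T_i\}.$$

*Step 2: large values.* Let $\phi_\ell$ be the envelope of $f_\ell$ given by (A.1). For $r\ge r_0$, the set $A_{\ell,r}=\{\phi_\ell>2^{-r-1}\}$ is a union of two antipodal caps. Let $\mathcal L_r$ be the set of $\ell$ that satisfy $\|f_\ell\|_\infty>2^{-r-1}$ and belong to some $J_i$ with $i\ge I$ and $T_i<2^{-r}$. Sorting the terms of $R(x)$ according to $2^{-r-1}<|f_\ell(x)|\le2^{-r}$ gives
$$R(x)\le\sum_{r\ge r_0}2^{-r}\sum_{\ell\in\mathcal L_r}\mathbf 1_{A_{\ell,r}}(x).$$

Condition on the profiles. This fixes $\mathcal L_r$ and the radii of the caps, while the poles remain independent and uniform. With $k=|\mathcal L_r|$, we claim that
$$\mathbb E\Big[\sup_x\sum_{\ell\in\mathcal L_r}\mathbf 1_{A_{\ell,r}}(x)\ \Big|\ \text{profiles}\Big]\le C\sum_{\ell\in\mathcal L_r}U(A_{\ell,r})+C\log(2+k).\tag{A.3}$$
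For $k\ge1$, enlarge every radius by $1/k$. The measures of the enlarged sets have a sum $\mu\le C\sum_\ell U(A_{\ell,r})+C$. The supremum in (A.3) is at most the maximum, over a $1/k$-net of at most $Ck^d$ points, of the number $\nu$ of enlarged sets containing the point. At each point, $\mathbb E\exp\nu\le\exp(2\mu)$. Jensen's inequality bounds the expected maximum by $\log(Ck^d)+2\mu$, which proves (A.3).

Since $\mathbb E|\mathcal L_r|\le4^{r+1}\Lambda$, the logarithmic terms contribute at most
$$C\sum_{r\ge r_0}2^{-r}\log(2+4^{r+1}\Lambda)\le C\eta\log(2/\eta).$$
For the other terms, Chebyshev's inequality gives $U(A_{\ell,r})\le C4^r\|f_\ell\|_2^2$. Hence, for $\ell\in J_i$,
$$\sum_{r:\ 2^{-r}>T_i}2^{-r}\,U(A_{\ell,r})\le C\|f_\ell\|_2^2/T_i.$$
By (A.2), their total expectation is at most $C\sum_{i\ge I}\tau_i^2/T_i=C\sum_{i\ge I}2^{i/2}\tau_i$. $\square$

**Proof of Proposition 1.** A uniform limit is a continuous version of $X$. Moreover, every random element of a separable Banach space that satisfies the central limit theorem obeys (3.1) (Ledoux and Talagrand, 1991, Lemma 10.1). This proves necessity, without using symmetry.

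Conversely, (3.1) implies that $\Lambda<\infty$ and that $\mathbb P(\max_\ell\|f_\ell\|_\infty>\eta)\to0$ for every $\eta>0$. Put
$$V_{L,I}=\sum_{\ell\le L}f_\ell\,\mathbf 1\{\kappa_\ell<D_I\}.$$
Lemmas A.1 and A.2 give, for every $\delta>0$,
$$\lim_{I\to\infty}\limsup_{L\to\infty}\mathbb P(\|\widetilde Z_L-V_{L,I}\|_\infty>\delta)=0.$$
For fixed $I$, the fields $V_{L,I}$ lie in one finite-dimensional space and have bounded second moments. Hence $\widetilde Z_L$ is asymptotically equicontinuous in probability. Its finite-dimensional distributions converge to those of $X$, which completes the proof. $\square$

**Proof of Corollary 1.** For $e_n>0$ and $t=\frac12\sqrt{e_n/a_n}$,
$$t^2\,\mathbb P(\|Z\|_\infty>t)\ge\tfrac14\,e_n\,\mathbb P(|\varepsilon|>1/2).$$
If $e_n$ stays away from zero along a subsequence, then $t\to\infty$ along it, and (3.1) fails.

If $e_n\to0$, take a random sign for $\varepsilon$ and $a_n=e_n2^{-n}/A$, where $A$ normalizes the sum. Then $H^2=A2^\kappa$, and
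$$t^2\,\mathbb P(H>t)\le2\sup\{e_n:A2^n>t^2\}\to0.\qquad\square$$

### B Proof of Proposition 2

**Part 1.** Fix $I$ and $\eta=2^{-r_0}$. Call a wave *tall* if $\|f_\ell\|_\infty>\eta$, and let $Q_L$ be the sum of the tall waves. The smallest degree that a tall wave can have tends to infinity with $L$. Thus, for large $L$, the difference $\widetilde Z_L-V_{L,I}-Q_L$ is exactly the sum estimated in Lemma A.2.

By the Poisson limit theorem, the triples $(\varepsilon_\ell H_\ell/\sqrt L,(-1)^{\kappa_\ell},\omega_\ell)$ of the tall waves converge in law to the finite point process $\Pi^\eta=\Pi\cap\{|h|>\eta\}$.

Given the indices and values of the tall waves, the other waves are independent copies of $Z$ conditioned on $H\le\eta\sqrt L$. This event has probability tending to one, and the number of tall waves is bounded in probability. The summands $Z_\ell\mathbf 1\{\kappa_\ell<D_I\}$ are bounded, symmetric and finite-dimensional. By the Lindeberg theorem, $V_{L,I}$ converges conditionally to the projection $X_I$ of $X$ on the degrees below $D_I$. The two convergences therefore hold jointly, with independent limits. By Skorokhod's representation, we may assume that they hold almost surely.

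The limiting poles and their antipodes are distinct. By (2.2), each tall wave tends to zero uniformly outside any neighborhood of its own limiting pole and antipode. The Mehler–Heine formula (Szegő, 1975, Theorem 8.1.1) states that
$$g_n(\cos(z/n))\to\Gamma(d/2)(2/z)^{d/2-1}J_{d/2-1}(z)$$
locally uniformly in $z$. Together with (2.2), it shows that the range of $g_n(\cos\vartheta)$ over $0\le\vartheta\le\delta$ tends to $[-\varrho,1]$, for each $\delta\in(0,\pi/2]$. At the antipode, this range is multiplied by $(-1)^n$. Letting $L\to\infty$ and then $\delta\to0$, the continuity of $X_I$ gives
$$\|V_{L,I}+Q_L\|_\infty\to\Phi(X_I,\Pi^\eta).$$

Next,
$$|\Phi(X_I,\Pi^\eta)-\Phi(X,\Pi)|\le\|X-X_I\|_\infty+\eta,$$
and $\|X-X_I\|_\infty\to0$ almost surely by the Itô–Nisio theorem. Let $I\to\infty$ and $\eta\to0$. Lemmas A.1 and A.2 control the remainder uniformly in large $L$, and the convergence in law follows.

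Finally, let $h_*$ be the largest value of $|h|$ in $\Pi$. Then $|M-h_*|\le\|X\|_\infty$ and $\mathbb P(h_*>u)=1-\exp(-\gamma/u^2)$. Since $\|X\|_\infty$ has a Gaussian tail, $\mathbb P(M>u)\sim\gamma/u^2$.

**Part 2.** We use Kleitman's form of the Littlewood–Offord theorem (Bollobás, 1986, Section 4). If $k$ vectors of a normed space have norms greater than $u$, at most $\binom k{\lfloor k/2\rfloor}$ of their $2^k$ signed sums lie in a given closed ball of radius $u$.

The number $k$ of waves with $\|f_\ell\|_\infty>u_L$ tends to infinity in probability. Condition on everything except their signs. The conditional probability that $\|\widetilde Z_L\|_\infty\le u_L$ is at most $2^{-k}\binom k{\lfloor k/2\rfloor}$, which tends to zero. $\square$

### C Proofs of Propositions 3 and 4

Call a finitely supported sequence $(v_n)_{n\ge0}$ *balanced* if its support has a single parity and $\sum_nv_nP(n)=0$ for every polynomial $P$ of degree less than $m$. Equivalently, with $k$ the first index of the support, $\sum_jv_{k+2j}z^j$ is divisible by $(1-z)^m$. The coefficients of $F_n$ are balanced for $n\ge n_*$.

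The next lemma extends Stieltjes' inequality $|g_n-g_{n+2}|\le Cn^{-1/2}$ for Legendre polynomials (Szegő, 1975, Section 7.33).

**Lemma C.1.** *If $v$ is balanced and supported in an interval of length $W$, then*
$$\Big\|\sum_nv_ng_n\Big\|_\infty^2\le C_{d,W}\sum_n\frac{v_n^2}{N_n}.$$

*Proof.* Write $\Delta x_n=x_n-x_{n+2}$. For every $\lambda>0$,
$$\Delta g_n^\lambda(t)=\frac{2(n+\lambda+1)}{2\lambda+1}\,(1-t^2)\,g_n^{\lambda+1}(t).$$
Indeed, the left side vanishes at $\pm1$ and is orthogonal to the polynomials of degree less than $n$ for the weight $(1-t^2)^{\lambda-1/2}$. The constant follows from $(g_n^\lambda)'(1)=n(n+2\lambda)/(2\lambda+1)$.

Applying $\Delta^k$ at $t=\cos\vartheta$ gives
$$\Delta^{k+1}g_n^\lambda=\frac{2\sin^2\vartheta}{2\lambda+1}\Big\{(n+\lambda+1)\,\Delta^kg_n^{\lambda+1}-2k\,\Delta^{k-1}g_{n+2}^{\lambda+1}\Big\}.$$
Put $u=1+(n+1)\sin\vartheta$, so that $\sin\vartheta\le u/(n+1)$. Starting from (2.2), induction on $k$, for all $\lambda>0$ simultaneously, yields
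$$|\Delta^kg_n^\lambda(\cos\vartheta)|\le C_{k,\lambda}\,(n+1)^{-k}\,u^{k-\lambda}.$$
Since $m\ge\lambda$ and $u\le2(n+1)$, it follows that $\|\Delta^mg_n\|_\infty\le C(n+1)^{-\lambda}$.

Now let $k$ be the first index of the support of $v$, and write $\sum_jv_{k+2j}z^j=(1-z)^m\sum_ir_iz^i$. Then
$$\sum_nv_ng_n=\sum_ir_i\,\Delta^mg_{k+2i},\qquad\Big(\sum_i|r_i|\Big)^2\le C_{d,W}\sum_nv_n^2.$$
The lemma follows because $N_n\asymp(k+1)^{2\lambda}$ on the support of $v$. $\square$

**Proof of Proposition 3.** Let $\beta=\sum_{j\ge1}c_j^2<1$. As $e_n\le N_n$, we have $(\mathcal B^re)_n\le\beta^rN_{n+2rw}$. The series therefore converges absolutely, and $y+\mathcal By=e$.

The inequality $(\mathcal Be)_n\le e_n$ holds for $n\ge n_0$ by (4.1). It also holds for $n<n_0$, where the left side vanishes. Since $\mathcal B$ preserves positivity,
$$y=\sum_{r\ge0}\mathcal B^{2r}(e-\mathcal Be)\ge0,\qquad y=e-\mathcal By\le e.$$
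In particular, $0<q\le1$. The coefficients of (4.3) satisfy $\mathbb E\xi_n^2=y_n+(\mathcal By)_n=e_n$, which is (2.3).

Lemma C.1 bounds $\sqrt{N_n}\|F_n\|_\infty$ for $n\ge n_*$. For $n<n_*$, this quantity is at most $\sqrt{N_{n_*}}$. $\square$

**Proof of Proposition 4.** Gegenbauer's connection formula (Olver et al., 2010, formula 18.18.16) can be written
$$G_k^{\lambda+1/2}=\sum_{0\le i\le k/2}u_i\,v_{k-i}\,N_{k-2i}\,g_{k-2i}^\lambda,\qquad u_i=\frac{(1/2)_i}{i!},\qquad v_l=\frac{(\lambda+1/2)_l}{(\lambda+1)_l}.$$
The sequence $v_l$ decreases. Moreover, for $1\le j\le i$,
$$\frac{u_i}{u_{i-j}}=\prod_{l=i-j+1}^i\Big(1-\frac1{2l}\Big)\ge u_j\ge\frac1{2\sqrt j}.$$
The coefficients of each $G_k^{\lambda+1/2}$ in the basis $(g_n)$ therefore satisfy
$$\frac{p_{n+2j}}{N_{n+2j}}\le2\sqrt j\;\frac{p_n}{N_n},\qquad n\ge0,\ j\ge1.\tag{C.1}$$
A covariance on $\mathbb S^{d+1}$ is a nonnegative combination of these polynomials, so it satisfies (C.1) too.

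Take the filter
$$c(z)=\frac1R\sum_{k=1}^R(1-z^k)^m,\qquad w=mR.$$
Its coefficients satisfy $|c_j|\le2^m/R$ for $j\ge1$. Choose $n_0$ such that $N_{n+2w}^2\le2N_n^2$ for $n\ge n_0$. For these $n$, inequality (C.1) gives $e_{n+2j}\le4\sqrt j\,e_n$ when $j\le w$. Hence
$$\sum_{j=1}^wc_j^2\le\frac{m4^m}R,\qquad\sum_{j=1}^wc_j^2\,e_{n+2j}\le\frac{4^{m+1}m^{3/2}}{\sqrt R}\;e_n.$$
Condition (4.1) holds once $R$ is large in terms of $d$. For an $\alpha$-regular covariance, the last factor is $O(R^{\alpha-1})$ instead, so this family of filters also covers every $\alpha<1$.

Proposition 3 now gives $\|Z\|_\infty\le C_d$, and Proposition 1 gives uniform convergence. The Berry–Esseen inequality gives (4.4), because $\mathbb E|Z(x)|^3\le C_d$. $\square$

**Vector-valued case.** The derivations of (C.1), of (4.1) and of $0\le y\le e$ use only nonnegative linear combinations. They remain valid in the semi-definite order. Since $\mathbb E[\mathbf u\mathbf u^\top\mid\kappa]=\mathbf Y_\kappa/\operatorname{tr}\mathbf Y_\kappa$, the vector coefficient of $g_n$ has second-moment matrix $\mathbf Y_n+(\mathcal B\mathbf Y)_n=\mathbf E_n$. By (2.1), the covariance is $\mathbf K$. The bound on the wave is unchanged, because $\mathbf u$ is a unit vector.

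### D Proofs of Propositions 5 and 6

We first reduce the construction of a bounded wave to a deterministic problem. Suppose that countably many nonzero polynomials $Q_i=\sum_nv_n^{(i)}g_n$ satisfy
$$\sum_i(v_n^{(i)})^2=e_n\ \text{ for all }n,\qquad S=\sum_i\|Q_i\|_\infty^2<\infty.\tag{D.1}$$
Draw $i$ with probability $\|Q_i\|_\infty^2/S$, and take $F=\varepsilon\sqrt S\,Q_i/\|Q_i\|_\infty$ with an independent random sign. This profile is bounded by $\sqrt S$ and satisfies (2.3).

The next lemma is a banded version, with $m$ constraints, of the polygon criterion of Ledermann and of Delorme and Poljak for the null vectors of a correlation matrix. See Saunderson et al. (2012, Lemma 3.2 and Theorem 3.4) for that criterion and its dual formulation.

**Lemma D.1.** *Let $s_n\ge0$ and $w\ge1$. Suppose that, for every $n\ge n_0$, some balanced $v$ supported in $[n-2w,n+2w]$ satisfies*
$$v_n=s_n,\qquad|v_k|\le s_k/\sqrt m\quad(k\ne n).$$
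*Then there is a countable family of sequences $v^{(i)}$ with $\sum_i(v_n^{(i)})^2=s_n^2$ for all $n$. Each $v^{(i)}$ is either balanced and supported in an interval of length $4w$, or supported at one index below $n_0$.*

*Proof.* Let $J$ range over the progressions $\{k,k+2,\dots,k+4w\}$ with $k\ge0$. Let $\mathcal C\subset\mathbb R^{\mathbb N}$ be the convex cone of sequences
$$x+\sum_J\operatorname{diag}\Sigma_J.$$
Here $x\ge0$ is supported below $n_0$, and $\Sigma_J$ is a positive semi-definite matrix indexed by $J$ whose range consists of balanced vectors. By diagonalizing the $\Sigma_J$, it suffices to prove that $(s_n^2)\in\mathcal C$.

Each index belongs to finitely many progressions, and the entries of $\Sigma_J$ are controlled by its diagonal. A diagonal subsequence argument thus shows that $\mathcal C$ is closed under pointwise convergence.

Suppose that $(s_n^2)\notin\mathcal C$. The Hahn–Banach theorem gives a finitely supported sequence $\mu$ such that
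$$\sum_n\mu_ns_n^2<0,\qquad\mu_n\ge0\ \ (n<n_0),\qquad\sum_n\mu_nv_n^2\ge0$$
for every balanced $v$ supported in some $J$.

Any $m+1$ indices of $J$ support a nonzero balanced vector. Hence $\mu$ has at most $m$ negative entries in each $J$. If $\mu_n<0$, testing the vector of the hypothesis gives
$$|\mu_n|\,s_n^2\le\frac1m\sum_{0<|j|\le w}\mu_{n+2j}^+\,s_{n+2j}^2,$$
where terms with negative indices are omitted. Sum over all such $n$. A given index occurs on the right at most $m$ times, since the corresponding values of $n$ lie in a single $J$. Therefore $\sum_n\mu_n^-s_n^2\le\sum_n\mu_n^+s_n^2$, a contradiction. $\square$

From now on, $s_n=\sqrt{e_n}$.

**Proof of Proposition 5, part 1.** There is $A$ such that, for every $j$, one has $s_n\le Aj\,s_{n-2j}$ for large $n$. Put $h_R=\sum_{k\le R}1/k$ and use the filter
$$c(z)=\frac1{h_R}\sum_{k=1}^R\frac{(1-z^k)^m}k,\qquad w=mR.$$
For $j\ge1$,
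$$|c_j|\le\frac1{h_R}\sum_{i=1}^m\binom mi\frac ij\le\frac{m2^m}{j\,h_R}.$$
Choose $R$ with $h_R\ge Am^{3/2}2^m$, and then choose $n_0$ large. The vectors defined by $v_{n-2j}=c_js_n$ satisfy the hypothesis of Lemma D.1. By Lemma C.1, the resulting family satisfies (D.1), with
$$S\le C\sum_np_n+\sum_{n<n_0}e_n.\qquad\square$$

**Proof of Proposition 5, part 2.** Choose $\epsilon$ such that $\epsilon\sum_{j\ge1}j^{-\alpha/2}=1/2$. Define $\chi$ on $\mathbb Z$ by $\chi(0)=1$, $\chi(2j)=\epsilon j^{-\alpha/2}$ for $j\ge1$, and $\chi=0$ elsewhere. Up to a normalizing constant, which plays no role, set
$$e_n=\sum_{k\ge1}k^2\,\chi(4^k-n)^2.$$
For $i\ge0$ and $j\ge1$, one has $\chi(2i)\le\epsilon^{-1}(2j)^{\alpha/2}\chi(2i+2j)$. This gives $\alpha$-regularity.

Separating the indices $n<4^k/2$ from the others, we find
$$\sum_ne_n(n+1)^{-1/2}\le C\sum_kk^22^{-k}<\infty.$$
Since $N_n\ge n+1$, it follows that $\sum_np_n\sqrt{n+1}<\infty$. Thus $K$ is well defined and $K(0)-K(\vartheta)=O(\sqrt\vartheta)$. The target is continuous by Kolmogorov's criterion.

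Let $\varphi$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The operators that multiply the harmonics of degree $n$ by $\varphi(n/R)$ are bounded on $C(\mathbb S^d)$, uniformly in the positive integer $R$ (Dai and Xu, 2013, Section 2.6). The function $\psi(t)=\varphi(t)-\varphi(2t)$ takes values in $[0,1]$, is supported in $[1/2,2]$, and has $\psi(1)=1$. Evaluating at the pole, every wave satisfies
$$\Big|\sum_n\psi(n/4^k)\,\xi_n\Big|\le C\|Z\|_\infty.$$
If the wave has covariance $K$, Minkowski's inequality and (2.3) give
$$C\,(\mathbb E\|Z\|_\infty^2)^{1/2}\ge s_{4^k}-\sum_{4^k/2\le n\le2\cdot4^k,\ n\ne4^k}s_n.$$

Here $s_{4^k}\ge k$. In the sum, use $s_n\le\sum_ll\,\chi(4^l-n)$. The terms with $l<k$ vanish, and those with $l=k$ total at most $k/2$. Those with $l>k$ total at most $C4^k\sum_{l>k}l\,4^{-l\alpha/2}$, which tends to zero because $\alpha>2$. The right side is therefore at least $k/2-o(1)$. Let $k\to\infty$. $\square$

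**Proof of Proposition 6.** Write $\delta_n=(s_n-\sum_{0<|j|\le w}s_{n+2j})_+$, so that (4.5) reads $\sum_n\delta_n^2<\infty$.

*Necessity.* Let $Z$ be a bounded packet of width $W$, and take $w=W$. The sum of the $\xi_k$ over the indices with the parity of $n$ equals $\{F(1)+(-1)^nF(-1)\}/2$. Hence
$$|\xi_n|\le\|F\|_\infty\,\mathbf 1\{\xi_n\ne0\}+\sum_{0<|j|\le w}|\xi_{n+2j}|.$$
Minkowski's inequality gives $\delta_n^2\le\mathbb E[\|F\|_\infty^2;\,\xi_n\ne0]$. Summing over $n$,
$$\sum_n\delta_n^2\le(W+1)\,\mathbb E\|F\|_\infty^2<\infty.$$
This argument is valid in every dimension.

*Sufficiency.* Now $m=1$, and we may assume $w\ge1$. Call the nonnegative indices $n+2j$ with $0<|j|\le w$ the neighbors of $n$, and put $s_n'=s_n-\delta_n$.

Each $s_n'$ is at most the sum of $s_k'$ over the neighbors $k$ of $n$. If all these neighbors have $\delta_k=0$, this is the definition of $\delta_n$. If one of them has $\delta_k>0$, then already $s_k'\ge s_n\geq s'_n$.

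Take $v_n=s_n'$, and distribute $-s_n'$ among the neighbors in proportion to the $s_k'$. This vector satisfies the hypothesis of Lemma D.1 for $s'$, with $n_0=0$. We obtain balanced sequences $v^{(i)}$ with $\sum_i(v_n^{(i)})^2=(s_n')^2$. By Lemma C.1, the squared uniform norms of the corresponding polynomials have a finite sum.

For each $n$ with $s_n'>0$, multiply every $v_n^{(i)}$ by $s_n/s_n'$. This changes the $i$th polynomial by at most $\sum_n|v_n^{(i)}|\,\delta_n/s_n'$ in uniform norm. By the Cauchy–Schwarz inequality, the squares of these changes sum to at most $(2w+1)\sum_n\delta_n^2$.

For each $n$ with $s_n'=0<s_n$, add the polynomial $s_ng_n=\delta_ng_n$ to the family. The resulting family satisfies (D.1) and has width at most $4w$. $\square$
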